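\documentclass[smallextended]{svjour3}
\usepackage{amsmath,amssymb,natbib}
\newcommand{\trp}{\scriptscriptstyle\top}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\title{A Short Convergence Proof for Adaptive Coverage with Differential Drive Robots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper concerns the adaptive $\mathcal{L}^2$ coverage controller of Abdul Razak, Srikant and Chung. Their main theorem says that the robots approach the estimated centroids of their Voronoi cells, that their velocities tend to zero, and that each robot's density estimate becomes exact along its recent path. We give a short, self-contained proof. It uses dominated convergence and compactness in place of the Leibniz rule for moving cells and Barbalat's lemma. The setting is a compact convex planar region, with Gaussian sensing, continuous basis functions, distinct robot positions, and estimated densities that stay at or above the sensing amplitude. The proof also covers consensus with bounded symmetric weights. An example with three robots shows that the proposed extension to directed consensus is false.
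\end{abstract}

\section{Introduction}
\label{sec:intro}
In coverage control, a team of robots spreads over a region according to a density function. \citet{cortes2004} treat a known density by steering each robot towards the centroid of its Voronoi cell. \citet{schwager2009} let the robots learn a linearly parameterized density as they move. In \citet{razak2019}, this scheme is carried over to differential drive robots and to a cost given by the $\mathcal{L}^2$ distance between the density and the aggregate sensing function. The main convergence result of that paper is its Theorem~2.

The proof given there, the only one we know of, follows \citet{schwager2009}. It differentiates the cost over moving Voronoi cells, cancels the boundary terms, derives a Lyapunov inequality and appeals to Barbalat's lemma. Two further points need attention on this route. Barbalat's lemma requires a uniformly continuous Lyapunov derivative, but the projection term can jump, and cells can change arbitrarily fast when robots are close together. Also, the dissipation of each robot is multiplied by the mass of its cell. This factor is omitted in \citet{razak2019}, and it has to be kept away from zero.

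In this work, we keep the Lyapunov function of those papers, up to a weight, and replace the rest of the argument. The cost is differentiated over the fixed region, so no boundary terms arise. We then look only at times when the dissipation is small. A half-plane argument shows that robots cannot merge along such times, and ordinary continuity finishes the proof. No derivative of a cell, mass or centroid is taken, and no uniform continuity of the dissipation is needed. We obtain all three conclusions for arbitrary positive gains. We make explicit some assumptions left implicit in \citet{razak2019}: the basis functions are continuous, the robots are at distinct points, the projection is that of \citet{schwager2009}, and the lower bound on the density also applies to its estimates.

The tools have precedents. Differentiation over the fixed region is standard in quantization [see \citet{pages1998} and Proposition~1 of \citet{leny2010}]. Locating limit points by means of an integrable dissipation is the idea of the integral invariance principle of \citet{byrnes1995}. Merging in the limit is excluded for the discrete Lloyd algorithm in \citet{emelianenko2008}, and for a stochastic gradient algorithm in \citet{leny2010}. Our lemma~\ref{lem:merge} is a statement of this kind in which every robot has its own varying density. None of these results is assumed in the proof.

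Section~\ref{sec:problem} sets up the problem, and section~\ref{sec:l2} proves two lemmas. Section~\ref{sec:control} proves the theorem and then discusses consensus, including a counterexample to the directed extension in Theorem~3 of \citet{razak2019}. Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}
\label{sec:problem}
Let $\Q\subset\mathbb{R}^2$ be compact and convex with nonempty interior. For distinct positions $P=(p_1,\dots,p_N)$ in $\Q$, the Voronoi cells and sensing functions are
\[
 \V_i=\{q\in\Q:\|q-p_i\|\le\|q-p_j\|\ \text{for all } j\},
 \qquad f_i(q)=e^{-\|q-p_i\|^2/\sigma^2}.
\]
Given a sensing amplitude $\gamma>0$ and a density $\phi$, the coverage cost is
\[
 d_2(P)=\int_\Q\big(\phi-\gamma\max_i f_i\big)^2\,dq .
\]

\subsection{Density function and estimated centroids}
The density is $\phi=\K^{\trp}a$. Here $\K:\Q\to\mathbb{R}^n$ is known and continuous with positive entries, and the unknown vector $a$ has entries $a^{(j)}\ge a_{\min}>0$. Robot $i$ holds an estimate $\hat a_i$, and we write $\tilde a_i=\hat a_i-a$ and $\hat\phi_i=\K^{\trp}\hat a_i$. Its weight, mass, moment and estimated centroid are
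\begin{gather*}
 w_i=f_i\,(\hat\phi_i-\gamma f_i),\qquad M_i=\int_{\V_i}w_i\,dq,\\
 G_i=\int_{\V_i}(q-p_i)\,w_i\,dq,\qquad C_i=p_i+G_i/M_i .
\end{gather*}
In \citet{razak2019}, $w_i$ and $C_i$ are denoted by $\hat\lambda_i$ and $\hat C^\lambda_{\V_i}$.

We call a state $X=(P,\hat a_1,\dots,\hat a_N)$ \emph{admissible} if the positions are distinct points of $\Q$ and $\hat\phi_i\ge\gamma$ on $\Q$ for every $i$. In that case $w_i>0$ except possibly at $p_i$. The convex set $\V_i$ contains a neighbourhood of $p_i$ in $\Q$, so $M_i>0$ and $C_i\in\V_i$. When admissible states converge to an admissible state, the indicator of $\V_i$ converges at every point off the limiting bisectors. By dominated convergence, $M_i$, $G_i$ and $C_i$ are therefore continuous on the admissible states.

\begin{remark}
The inequality $\hat\phi_i\ge\gamma$ is how we read the condition $\gamma\le\beta$ of \citet{razak2019}, where $\beta$ is a lower bound for the density. It is automatic if $\hat a_i^{(j)}\ge a_{\min}$ for all $j$ and
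\begin{equation}
 \gamma\le\beta:=a_{\min}\min_{q\in\Q}\sum_j\K^{(j)}(q).
 \label{eq:beta}
\end{equation}
A bound on the true density alone would not even define the centroids. For one robot and $\K\equiv1$, the estimate $\hat a_1=\gamma\int_\Q f_1^2/\int_\Q f_1$ gives $M_1=0$.
\end{remark}

\section{Two properties of $\mathcal{L}^2$ coverage}
\label{sec:l2}

\begin{lemma}
\label{lem:cost}
Along a $C^1$ path of distinct positions in $\Q$, the function $H=\frac{\sigma^2}{4\gamma}d_2(P)$ is locally Lipschitz in time, and
\[
 \dot H=-\sum_i\int_{\V_i}f_i\,(\phi-\gamma f_i)\,(q-p_i)^{\trp}\dot p_i\,dq .
\]
\end{lemma}

\begin{proof}
The integrand of $d_2$ is locally Lipschitz in $t$, uniformly in $q$. Fix $t$. Almost every $q$ lies in exactly one cell $\V_i$, and then $\max_jf_j(q)=f_i(q)$ at all nearby times. Since $\partial_tf_i=2\sigma^{-2}f_i\,(q-p_i)^{\trp}\dot p_i$, the formula follows by dominated convergence. \qed
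\end{proof}

\begin{lemma}
\label{lem:merge}
Suppose that admissible states $X_m$ converge to $X^*$, and that $G_i(X_m)\to0$ for every $i$. Then $X^*$ is admissible.
\end{lemma}

\begin{proof}
The inequalities $\hat\phi_i\ge\gamma$ pass to the limit, so we only have to show that the $p_i^*$ are distinct. With $\nu_{ij}=(p_j-p_i)/\|p_j-p_i\|$, we have
\[
 \V_i=\{q\in\Q:\nu_{ij}^{\trp}(q-p_i)\le\tfrac12\|p_j-p_i\|\ \text{for all } j\ne i\}.
\]
Pass to a subsequence along which each $\nu_{ij}$ converges, and define $W_i$ by the same formula using the limits $\nu_{ij}^*$ and $p_j^*$. Off finitely many lines, the indicator of $\V_i$ converges to that of $W_i$. Hence the area of $\V_i$ tends to that of $W_i$, and
\begin{equation}
 \int_{W_i}(q-p_i^*)\,w_i^*\,dq=0 .
 \label{eq:balance}
\end{equation}
Suppose that two or more robots have the same limit $x$, and let $i$ be any one of them. Then $W_i$ lies in a half-plane whose boundary passes through $x=p_i^*$. Since $w_i^*>0$ away from $x$, equation \eqref{eq:balance} forces $W_i$ to have zero area. So the cells of all the robots tending to $x$ have areas tending to zero. But the other robots stay away from $x$, so for large $m$ these cells cover a fixed neighbourhood of $x$ in $\Q$. This is a contradiction. \qed
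\end{proof}

\section{Convergence for Differential Drive Robots}
\label{sec:control}

\subsection{Robot Model}
Robot $i$ has heading $\theta_i$ and input $v_i=(u_i,\omega_i)^{\trp}$. Its tracked point $p_i$ lies at distance $d>0$ from the wheel axis, so that
\[
 \dot p_i=S_iv_i,\qquad\dot\theta_i=\omega_i,\qquad
 S_i=\begin{bmatrix}\cos\theta_i&-d\sin\theta_i\\ \sin\theta_i&d\cos\theta_i\end{bmatrix}.
\]
The norm $\|S_i^{-1}\|=\max(1,1/d)$ does not depend on the heading.

\subsection{Adaptive Control Law}
Write $\K_i(t)=\K(p_i(t))$. Each robot runs the filters
\[
 \dot\Lambda_i=-\alpha\Lambda_i+\K_i\K_i^{\trp},\qquad
 \dot\lambda_i=-\alpha\lambda_i+\K_i\,\phi(p_i)
\]
from zero initial values, and applies the laws
\begin{align}
 v_i&=k_1S_i^{-1}(C_i-p_i),\qquad \dot{\hat a}_i=\Gamma(b_i-I_ib_i),
 \label{eq:law}\\
 b_i&=-k_2F_iS_iv_i-\mu(\Lambda_i\hat a_i-\lambda_i),\qquad
 F_i=\int_{\V_i}f_i\,\K\,(q-p_i)^{\trp}dq .
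 \label{eq:b}
\end{align}
The gains $\alpha,k_1,k_2,\mu$ are positive, and $\Gamma$ is symmetric and positive definite. In \citet{razak2019} the letter $\gamma$ is also used for $\mu$; we allow the two constants to be equal or different. The projection matrix $I_i$ is diagonal. Its $j$-th entry is $1$ if $\hat a_i^{(j)}\le a_{\min}$ and $b_i^{(j)}<0$, and is $0$ otherwise.

A \emph{solution} is a locally absolutely continuous trajectory of admissible states that satisfies these equations almost everywhere. The following is Theorem~2 of \citet{razak2019}.

\begin{theorem}
\label{thm:main}
In the setting of section~\ref{sec:problem}, every solution of \eqref{eq:law}--\eqref{eq:b} on $[0,\infty)$ satisfies, for every $i$ and every $T>0$:
\begin{enumerate}
 \item $\lim_{t\to\infty}\|p_i-C_i\|=0$,
 \item $\lim_{t\to\infty}\|v_i\|=0$,
 \item $\lim_{t\to\infty}\sup_{t-T<\tau<t}|\K_i(\tau)^{\trp}\tilde a_i(t)|=0$.
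\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The dissipation is integrable.}
The velocity $\dot p_i=k_1(C_i-p_i)$ is continuous and bounded. Integrating the filters gives $\lambda_i=\Lambda_ia$ and
\begin{equation}
 \Lambda_i(t)=\int_0^te^{-\alpha r}\K_i(t-r)\K_i(t-r)^{\trp}dr .
 \label{eq:filter}
\end{equation}
Substituting $\phi=\hat\phi_i-\K^{\trp}\tilde a_i$ in lemma~\ref{lem:cost}, we get
\[
 \dot H=\sum_i\big(-G_i^{\trp}\dot p_i+\tilde a_i^{\trp}F_i\dot p_i\big).
\]
Wherever $I_i$ has a $1$, the entries of $\tilde a_i$ and $b_i$ are both nonpositive. Thus
\[
 \tilde a_i^{\trp}\Gamma^{-1}\dot{\hat a}_i\le\tilde a_i^{\trp}b_i
 =-k_2\,\tilde a_i^{\trp}F_i\dot p_i-\mu\,\tilde a_i^{\trp}\Lambda_i\tilde a_i .
\]
So $V=k_2H+\frac12\sum_i\tilde a_i^{\trp}\Gamma^{-1}\tilde a_i\ge0$ satisfies $\dot V\le-D$ almost everywhere, where
\[
 D=\sum_i\Big(k_1k_2\frac{\|G_i\|^2}{M_i}+\mu\,\tilde a_i^{\trp}\Lambda_i\tilde a_i\Big)\ge0 .
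\]
Hence $\int_0^\infty D\,dt\le V(0)$, and the estimates are bounded. It follows that $M_i$ and $b_i$ are bounded, and that $X(t)$ is bounded and Lipschitz on $[0,\infty)$.

\emph{Statements 1 and 2.}
By compactness, it suffices to check each statement along sequences $t_m\to\infty$ for which $X(t_m)$ has a limit $X^*$. Put
\[
 \delta_m=\frac1m+\Big(\int_{t_m}^\infty D\,dt\Big)^{1/2}\to0 .
\]
The mean of $D$ over $[t_m,t_m+\delta_m]$ is at most $\delta_m$, so this interval contains a time $s_m$ with $D(s_m)\le\delta_m$. Then $X(s_m)\to X^*$ because $X$ is Lipschitz, and $G_i(X(s_m))\to0$ because $M_i$ is bounded. By lemma~\ref{lem:merge}, $X^*$ is admissible. Continuity along $s_m$ gives $G_i(X^*)=0$, that is, $C_i(X^*)=p_i^*$. Continuity along $t_m$ then gives statement~1. Statement~2 follows from \eqref{eq:law}.

\emph{Statement 3.}
We now know that $\dot p_i\to0$. So, for $t_m$ and $s_m$ as above, $p_i(\tau_m)\to p_i^*$ whenever $\tau_m-t_m$ is bounded. By \eqref{eq:filter} and dominated convergence,
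\[
 0=\lim_{m\to\infty}\big(\tilde a_i^{\trp}\Lambda_i\tilde a_i\big)(s_m)
 =\alpha^{-1}\big(\K(p_i^*)^{\trp}\tilde a_i^*\big)^2 .
\]
Therefore $\K_i(\tau_m)^{\trp}\tilde a_i(t_m)\to\K(p_i^*)^{\trp}\tilde a_i^*=0$ for every choice of $\tau_m\in(t_m-T,t_m)$. This is statement~3. \qed
\end{proof}

\begin{remark}
\label{rem:exist}
The theorem, like the original, is about solutions on $[0,\infty)$. Such a solution exists from any distinct positions in $\Q$ if $\Gamma$ is diagonal, $\hat a_i^{(j)}(0)\ge a_{\min}$ and \eqref{eq:beta} holds. To see this, we use the following result [see \citet{henry1973,cornet1983}]. If $\Phi$ is a continuous vector field on a compact convex set, and $\Pi_x$ is the projection onto the tangent cone at $x$, then $\dot x=\Pi_x\Phi(x)$ has an absolutely continuous solution from every point of the set.

Apply it to the variables $(X,\Lambda_i,\lambda_i)$, on a small box intersected with the constraints $p_i\in\Q$ and $\hat a_i^{(j)}\ge a_{\min}$. This gives a local solution; the headings are then found from a Lipschitz equation. Since $C_i\in\V_i$ and $C_j\in\V_j$, we have $(C_i-C_j)^{\trp}(p_i-p_j)\ge0$. Thus $e^{k_1t}\|p_i-p_j\|$ is nondecreasing, and no collision occurs in finite time [compare \citet{cortes2005}]. The bounds in the first part of the proof hold on any interval of existence, so the solution extends to all $t\ge0$.
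\end{remark}

\subsection{Consensus}
Nothing below is needed for theorem~\ref{thm:main}. We first treat the undirected consensus term introduced by \citet{schwager2009}.

\begin{corollary}
Add $-\zeta\sum_jl_{ij}(t)(\hat a_i-\hat a_j)$ to $b_i$, where $\zeta>0$ and the weights $l_{ij}=l_{ji}\ge0$ are bounded and measurable. Then theorem~\ref{thm:main} remains true. If, for some $l_0>0$, the pairs with $l_{ij}(t)\ge l_0$ form a connected graph at every time, then also $\hat a_i-\hat a_j\to0$ for all $i,j$.
\end{corollary}

\begin{proof}
The same proof applies with $\zeta\sum_{i<j}l_{ij}\|\hat a_i-\hat a_j\|^2$ added to $D$. This sum tends to zero along $s_m$, so under the connectivity assumption all the $\hat a_i^*$ are equal. \qed
\end{proof}

\subsubsection{Directed Consensus}
The directed law of \citet{razak2019} adds $-\zeta(\hat a_i^{(j)}-\hat a_l^{(j)})$ to $b_i^{(j)}$ for each Voronoi neighbour $l$ with $\K^{(j)}(p_l)\ge\K^{(j)}(p_i)$. Their Theorem~3 asserts, among other things, that statements 1--3 remain true. Its proof uses $x^{\trp}Lx\ge0$ for the Laplacian $L$ of a directed graph, which already fails for a single edge. The assertion itself also fails.

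\begin{proposition}
There is an example with three robots and three radially decreasing basis functions, satisfying \eqref{eq:beta} and $\mu=\gamma$, in which statement~3 fails under the directed law.
\end{proposition}

\begin{proof}
Let $\varepsilon>0$ be small. The constants in $O(\cdot)$ below are independent of $\varepsilon$ and $t$. Take
\begin{gather*}
 \Q=[-\tfrac32,\tfrac32]\times[-\tfrac12,\tfrac12],\qquad c_j=(j-2,0),\qquad
 \K^{(j)}(q)=1-\varepsilon\|q-c_j\|^4,\\
 a=(2,2,2)^{\trp},\qquad \Gamma=I,\qquad a_{\min}=\alpha=\gamma=\mu=k_1=1,\\
 \sigma=\varepsilon^{-1},\qquad k_2=4\varepsilon^2,\qquad\zeta=\varepsilon^{-2}.
\end{gather*}
Start from $p_i=c_i$ and $\tilde a_i=z:=(-1,\,2-2\varepsilon,\,-1)^{\trp}$, and put $y_i=\tilde a_i-z$. By symmetry and the argument of remark~\ref{rem:exist}, there is a local solution with the robots on the horizontal axis. We show that, as long as all $|y_i^{(j)}|\le\varepsilon$, we have $p_i=c_i+O(\varepsilon)$ and $y_i=O(\varepsilon^2)$. The graphs then stay fixed, and the solution continues with these bounds for all time.

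The weights are $w_i=5+O(\varepsilon)$, so $C_i$ is within $O(\varepsilon)$ of the centre of the rectangle $\V_i$. The vector $\xi$ of horizontal displacements from the $c_i$ therefore obeys
\[
 \dot\xi=-\frac14\begin{bmatrix}3&-1&0\\-1&2&-1\\0&-1&3\end{bmatrix}\xi+O(\varepsilon),
 \qquad\xi(0)=0 .
\]
The displayed matrix is positive definite, so $\xi=O(\varepsilon)$. Hence
\[
 \K^{(j)}(p_i)=A_{ij}+O(\varepsilon^2),\qquad A_{ij}:=1-\varepsilon|i-j|^4,
\]
and a direct computation gives $Az=(12\varepsilon+2\varepsilon^2)\,(1,0,1)^{\trp}$.

For parameter $j$, the edges run away from robot $j$ along the path $1$--$2$--$3$. A robot $i\ne j$ listens to a single neighbour $l$, so $b_i^{(j)}=-\zeta(y_i^{(j)}-y_l^{(j)})+O(1)$. Since $\dot y_i^{(j)}$ equals $b_i^{(j)}$ or $0$, we get
\[
 \sup|y_i^{(j)}|\le\sup|y_l^{(j)}|+O(\varepsilon^2).
\]
It is thus enough to bound $y_j^{(j)}$. Robot $j$ listens to nobody for this parameter, so by \eqref{eq:filter},
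\[
 b_j^{(j)}=-(1-e^{-t})\,(Az+Ay_j)^{(j)}+O(\varepsilon^2).
\]
For $j=1,3$ we have $(Az+Ay_j)^{(j)}\ge9\varepsilon$. So $b_j^{(j)}\le O(\varepsilon^2)$ at all times, and $b_j^{(j)}<0$ for $t\ge1$. The projection keeps $y_j^{(j)}\ge0$. Hence $y_j^{(j)}=O(\varepsilon^2)$, and so $y_i^{(1)}$ and $y_i^{(3)}$ are $O(\varepsilon^2)$ for every $i$. For $j=2$ the projection is inactive, and we are left with
\[
 \dot y_2^{(2)}=-(1-e^{-t})\,y_2^{(2)}+O(\varepsilon^2),
\]
which gives $y_2^{(2)}=O(\varepsilon^2)$. This proves the bounds. Consequently $\K_1(\tau)^{\trp}\tilde a_1(t)=12\varepsilon+O(\varepsilon^2)$ for all $\tau,t\ge0$, which does not tend to zero. \qed
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
For solutions along which the robots are distinct and the estimated densities stay at or above the sensing amplitude, convergence of the adaptive $\mathcal{L}^2$ controller follows from one dissipation inequality and one geometric fact. The fact is that a weighted cell of positive area cannot have its centroid on the edge of a half-plane containing it. The same argument handles bounded symmetric consensus weights. The directed consensus law, in general, does not share the conclusions of the theorem.

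\end{document}
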